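# A Moment Proof of the Error Rate for Nearest Neighbors in the Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each cell of a data matrix holds a sample, filling in a missing cell means estimating a probability distribution. The Dist-NN estimator of Feitelberg, Choi, Agarwal and Dwivedi does this by averaging the quantile functions of similar rows. Their main theorem bounds its Wasserstein error, and its proof uses strong approximation by Brownian bridges together with maximal inequalities for Gaussian processes. We give a short, self-contained proof from the mean and variance of a beta distribution, one Taylor expansion, and Markov's inequality. The argument needs fewer regularity conditions and holds at every sample size with explicit constants. It also improves two of the four terms in the rate.

## 1 Introduction

Repeated measurements, such as a patient's vital signs over a few hours, carry information in their spread and tails as well as in their mean. A method that imputes a missing block of such measurements should therefore return a distribution. Feitelberg et al. (2024) formalize this task as *distributional matrix completion* and propose Dist-NN. To estimate the law $\mu_{ij}$ of entry $(i,j)$, it selects the rows within an estimated distance $\eta$ of row $i$ and returns the Wasserstein barycenter $\hat\mu_{ij}$ of their entries in column $j$.

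Their main theorem ("Rate of error decay", Thm. 2 in the revised version, whose numbering we follow) concerns an $(N+1)\times(M+1)$ matrix whose entries are observed with probability $p$, with $n_v$ samples per entry in column $v$. Suppose that $N$ and $\{n_v\}_{v\ne j}$ are fixed and that $K\ge1$ neighbors are found. The theorem states that, as $n_j,M\to\infty$,

$$
W_2^2(\hat\mu_{ij},\mu_{ij})=\mathcal O_p\left(\eta+\frac1{p\sqrt M}+\frac1{n_jK}+\frac{\log^2n_j}{n_j^2}\right).\tag{1}
$$

In this paper we give an elementary proof of (1).

### 1.1 Our approach: moments at a single quantile level

The difficult part of (1) is the sampling error of the barycenter, which must be bounded with constants that do not depend on $K$. The original proof couples each empirical quantile process to a Brownian bridge by a theorem of Csörgő and Révész (1978). It makes the coupling uniform over the neighbors using the Borel–Cantelli lemma, the Borell–TIS inequality on dyadic blocks, and separate boundary and interior estimates. It then bounds the resulting Gaussian process by Dudley's entropy integral.

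All of this controls a supremum over quantile levels. The loss $W_2^2$, however, is an integral over levels, so its expectation can be computed one level at a time. At a fixed level, an empirical quantile from $n$ samples is a smooth function of a beta variable. Its variance and its bias are therefore both $\mathcal O(1/n)$. An average of $K$ independent such quantiles has mean squared error $\mathcal O(1/(nK)+1/n^2)$.

Taking expectations also simplifies the error due to neighbor selection. The original proof concentrates first the number of shared columns and then the estimated distance, and it passes to column $j$ through an auxiliary ratio constant $c_f$. We write the selection rule as a condition on the sign of one sum of independent variables, which replaces both concentration steps. We then average over the latent factor of column $j$, which removes $c_f$.

### 1.2 Contributions

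1. **The barycenter rate without Gaussian approximation (Sec. 3).** Prop. 1 strengthens the proposition on which the original proof rests. It has no logarithmic factor and no restriction on the number of distributions.
2. **A finite-sample form of the main theorem (Sec. 4).** Thm. 1 implies (1), with $1/(Mp^2)$ in place of $1/(p\sqrt M)$ and $1/n_j^2$ in place of $\log^2n_j/n_j^2$. The number of rows enters only through a logarithm in the first of these terms, and the sizes $\{n_v\}_{v\neq j}$ do not enter at all.

### 1.3 Related work

**Matrix completion.** The closest work is Feitelberg et al. (2024), which contains the only other proof of (1) that we know. We keep its split of the error into two terms, and its observation that the neighbors are chosen without using the samples in column $j$. Li et al. (2019) analyze scalar nearest neighbors by concentrating estimated row distances, and Choi et al. (2024) treat distribution-valued entries in a kernel metric. Our selection bound is an instance of the exponential-moment method of Chernoff (1952).

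**Optimal transport and Wasserstein barycenters.** Bigot et al. (2018, Thm. 3.1) express the risk of an empirical barycenter exactly through the means and variances of order statistics. We use the same decomposition for a fixed collection of distributions. Peng et al. (2026) study the bias of this estimator under sparse sampling, and Bourarach et al. (2026) attain minimax rates with a debiased alternative. These works concern a population barycenter and involve no neighbor selection. We also use the known upward bias of the plug-in estimate of $W_2^2$ (see Papp and Sherlock, 2022), as the original proof does, and we include its short proof.

**Order statistics and averaged estimators.** Approximating moments of order statistics by a Taylor expansion of the quantile function is classical (David and Johnson, 1954). That averaging $k$ estimators gives error $1/(nk)+1/n^2$ is familiar from distributed estimation (Zhang et al., 2013), and Knight and Bassett study averages of subsample quantiles. We claim none of these tools as new. Our contribution is to show that they suffice for (1).

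### 1.4 Organization

Sec. 2 describes the model. Secs. 3 and 4 state the barycenter bound and the main theorem, and Sec. 5 discusses their scope. The proofs are in Apps. A and B. App. C gives an example concerning the condition $K\ge1$.

## 2 Setup and assumptions

### 2.1 Problem setup

Index the rows by $u\in[N+1]$ and the columns by $v\in[M+1]$, where $N,M\ge1$. Entry $(u,v)$ holds $n_v\geq 1$ samples from a law $\mu_{uv}$ on $\mathbb R$, and $Y_{uv}$ denotes their empirical distribution. We regard the samples as generated for every entry and revealed only when $A_{uv}=1$. The target entry $(i,j)$ is fixed throughout.

### 2.2 Optimal transport on the line

The squared distance $W_2^2(\mu,\nu)$ is the minimum of $\mathbb E(X-X')^2$ over couplings of $X\sim\mu$ and $X'\sim\nu$. Write $Q_\mu$ for the quantile function of $\mu$. The distance, and the barycenter $\bar\nu$ of $\nu_1,\dots,\nu_k$, are given by the standard formulas (see Bigot et al., 2018)

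$$
W_2^2(\mu,\nu)=\int_0^1\big(Q_\mu(t)-Q_\nu(t)\big)^2\,dt,\qquad Q_{\bar\nu}=\frac1k\sum_{\ell=1}^kQ_{\nu_\ell}.\tag{2}
$$

The quantile function of an empirical distribution on $n$ points equals, at level $t$, the $\lceil nt\rceil$-th smallest point.

### 2.3 Factor model and assumptions

**Assumption 1 (Lipschitz latent factors).** We have $\mu_{uv}=f(x_u,\xi_v)$ for a measurable map $f$. The row factors $x_u$ lie in a metric space with metric $d$ and finite diameter $R$, and

$$
W_2\big(f(x,\xi),f(x',\xi)\big)\le L\,d(x,x')\quad\text{for all }x,x',\xi.
$$

The column factors $\xi_v$ are i.i.d. and independent of the row factors. Given all the factors, the samples are mutually independent, and those in entry $(u,v)$ have law $\mu_{uv}$.

**Assumption 2 (MCAR).** The $A_{uv}$ are i.i.d. Bernoulli$(p)$ variables, $0<p\le1$, independent of the factors and the samples.

This is the model of Feitelberg et al. (2024). We have written out its independence conventions, some of which appear there within the proofs. The row factors may be random or deterministic.

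### 2.4 Smooth probability distributions

**Definition 1 (Smooth distribution).** For $\Lambda>0$, a distribution is *$\Lambda$-smooth* if its quantile function $Q$ is differentiable on $(0,1)$, $|Q'|\le\Lambda$, and $Q'$ is $\Lambda$-Lipschitz.

**Assumption 3 (Smoothness).** Almost surely, every $\mu_{uv}$ is $\Lambda$-smooth.

A regular distribution in the sense of Feitelberg et al. (2024, Def. 1) has density at least $C$ on its supporting interval and an $L'$-Lipschitz $Q'$, with constants common to all entries. It is therefore $\Lambda$-smooth with $\Lambda=\max\{1/C,L'\}$, so their assumption implies ours. We do not need their conditions (v) and (vi), which concern monotonicity of the density near the endpoints and the size of its derivative.

## 3 Convergence of empirical Wasserstein barycenters

We first state the sampling bound for an arbitrary fixed collection of distributions.

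**Proposition 1 (Risk of the empirical barycenter).** *Let $\nu_1,\dots,\nu_k$ be $\Lambda$-smooth, with barycenter $\bar\nu$. Draw $n$ samples from each, all independently, and let $\hat\nu$ be the barycenter of the $k$ empirical distributions. Then for all $n,k\ge1$,*

$$
\mathbb E\,W_2^2(\hat\nu,\bar\nu)\le\frac{\Lambda^2}{2nk}+\frac{2\Lambda^2}{n^2}.
$$

Prop. 1 of Feitelberg et al. (2024) gives $\mathcal O_p(1/(nk)+\log^2n/n^2)$ under the condition $\log k=\mathcal O(\log n)$. It follows from the bound above by Markov's inequality. Both of our terms have the right order: if every $\nu_\ell$ is uniform on $(0,1)$, the risk equals $\frac1{6(n+1)}\left(\frac1k+\frac1n\right)$ (Bigot et al., 2018, Sec. 3.1). We prove Prop. 1 in App. A.3.

## 4 Nearest-neighbor matrix completion

### 4.1 The estimator

Given a threshold $\eta\ge0$, Dist-NN has two steps.

**Step 1: Select rows.** For $u\ne i$, set

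$$
\rho_{iu}=\frac{\sum_{v\ne j}A_{iv}A_{uv}\,W_2^2(Y_{iv},Y_{uv})}{\sum_{v\ne j}A_{iv}A_{uv}},
$$

with $\rho_{iu}=\infty$ if the denominator vanishes. Let $\mathcal N=\{u\ne i:A_{uj}=1,\ \rho_{iu}\le\eta\}$ and $K=|\mathcal N|$.

**Step 2: Average.** If $K\ge1$, return the barycenter $\hat\mu_{ij}$ of $\{Y_{uj}\}_{u\in\mathcal N}$.

### 4.2 Error rate

**Theorem 1 (Error of Dist-NN).** *Let Assums. 1–3 hold and put $B=(LR+2\Lambda)^2$. For $\delta\in(0,1)$, define on the event $\{K\geq1\}$*

$$
\Psi_\delta=8\eta+\frac{4B\log(N/\delta)}{Mp^2}+\frac{\Lambda^2}{n_jK}+\frac{4\Lambda^2}{n_j^2}.
$$

*Then for all $\varepsilon,\delta\in(0,1)$,*

$$
\mathbb P\Big(K\ge1,\ W_2^2(\hat\mu_{ij},\mu_{ij})>\Psi_\delta/\varepsilon\Big)\le\varepsilon\,\mathbb P(K\ge1)+\delta.\tag{3}
$$

*In particular, for fixed $N$, the rate (1) holds on the event $\{K\ge1\}$ where the estimator is defined.*

The first two terms of $\Psi_\delta$ bound the distance from the selected rows to row $i$. The last two are the sampling error from Prop. 1. We prove Thm. 1 in App. A.

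**Remark 1 (Conditioning on a nonempty neighborhood).** Suppose $\pi=\mathbb P(K\ge1)>0$. Taking $\delta=\varepsilon\pi$ in (3) shows that, conditionally on $K\ge1$, the error exceeds $\Psi_{\varepsilon\pi}/\varepsilon$ with probability at most $2\varepsilon$. Thus (1) also holds conditionally whenever $\pi$ is bounded away from zero, and more generally whenever $\log(1/\pi)=\mathcal O(p\sqrt M)$. With no restriction on $\pi$, the conditional statement is false (App. C).

## 5 Discussion

The error rate of Dist-NN follows from two moments of each empirical quantile and one exponential moment of each row comparison. The endpoints of $(0,1)$ need no separate treatment, because the moment bounds are uniform in the level. Feitelberg et al. (2024) also prove functional limit theorems, simultaneous confidence bands, and rates for two variants of the estimator. Those are separate results, and we do not reprove them here.

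## References

Bigot, J., Gouet, R., Klein, T., and López, A. (2018). Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. *Electronic Journal of Statistics*, 12(2):2253–2289.

Bourarach, N., Heck, G., and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507.

Choi, K., Feitelberg, J., Chin, C., Agarwal, A., and Dwivedi, R. (2024). Learning counterfactual distributions via kernel nearest neighbors. arXiv:2410.13381.

Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process. *Annals of Statistics*, 6(4):882–894.

David, F. N. and Johnson, N. L. (1954). Statistical treatment of censored data. Part I: Fundamental formulae. *Biometrika*, 41:228–240.

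Feitelberg, J., Choi, K., Agarwal, A., and Dwivedi, R. (2024). Distributional matrix completion via nearest neighbors in the Wasserstein space. arXiv:2410.13112.

Knight, K. and Bassett, G. W. Second order improvements of sample quantiles using subsamples. Manuscript, University of Toronto.

Li, Y., Shah, D., Song, D., and Yu, C. L. (2019). Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. *IEEE Transactions on Information Theory*, 66(3):1760–1784.

Papp, T. P. and Sherlock, C. (2022). Centered plug-in estimation of Wasserstein distances. arXiv:2203.11627.

Peng, J., Stijven, F., Wang, L., and Gilbert, P. B. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.

Zhang, Y., Duchi, J. C., and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14:3321–3363.

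## Appendix A. Proof of Thm. 1

It suffices to prove (3) conditionally on the row factors and then integrate, so we treat them as deterministic in Apps. A and B. The columns, each consisting of its factor and its samples, are then independent of one another and of the mask $A$. Define

$$
D_u=\mathbb E\,W_2^2(\mu_{iv},\mu_{uv}),
$$

which does not depend on $v$ because the column factors are identically distributed.

### A.1 Reduction to one claim and one lemma

Let $\mathcal F$ be generated by the mask and by all columns other than $j$. The set $\mathcal N$ is $\mathcal F$-measurable, and column $j$ is independent of $\mathcal F$. We claim that, on $\{K\ge1\}$,

$$
\mathbb E\big[W_2^2(\hat\mu_{ij},\mu_{ij})\mid\mathcal F\big]\le2\max_{u\in\mathcal N}D_u+\frac{\Lambda^2}{n_jK}+\frac{4\Lambda^2}{n_j^2}.\tag{4}
$$

We prove this in App. A.2. The maximum is controlled by the next lemma, proved in App. B.

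**Lemma 1 (Distant rows are rarely selected).** *For each $u\ne i$,*

$$
\mathbb P(u\in\mathcal N)\le\exp\left(-\frac{Mp^2(D_u-4\eta)}{2B}\right).
$$

Set $\tau=4\eta+2B\log(N/\delta)/(Mp^2)$. By Lem. 1, each row with $D_u>\tau$ is selected with probability at most $\delta/N$. Hence the probability that any such row is selected is at most $\delta$.

On the $\mathcal F$-measurable event $G=\{K\ge1,\ \max_{u\in\mathcal N}D_u\le\tau\}$, the right side of (4) is at most $\Psi_\delta$, which is also $\mathcal F$-measurable. The conditional Markov inequality gives

$$
\mathbb P\big(G,\ W_2^2(\hat\mu_{ij},\mu_{ij})>\Psi_\delta/\varepsilon\big)\le\varepsilon\,\mathbb P(G)\le\varepsilon\,\mathbb P(K\ge1).
$$

Adding the two probabilities proves (3).

To deduce (1), fix $N$ and take $\delta=\varepsilon$. Then (3) gives

$$
W_2^2(\hat\mu_{ij},\mu_{ij})=\mathcal O_p\left(\eta+\frac1{Mp^2}+\frac1{n_jK}+\frac1{n_j^2}\right)\quad\text{on }\{K\ge1\}.
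$$

When $Mp^2\ge1$ and $n_j\ge3$, each term is at most its counterpart in (1). When $Mp^2<1$, the rate in (1) exceeds $1$, and it suffices to note that $W_2(\hat\mu_{ij},\mu_{ij})\le\max_uW_2(Y_{uj},\mu_{ij})\le\Lambda+LR$ (see the start of App. B). ∎

### A.2 Proof of claim (4)

Let $\bar\mu_{ij}$ be the barycenter of the true laws $\{\mu_{uj}\}_{u\in\mathcal N}$. By (2),

$$
W_2^2(\hat\mu_{ij},\mu_{ij})\le2\underbrace{W_2^2(\bar\mu_{ij},\mu_{ij})}_{\mathcal B}+2\underbrace{W_2^2(\hat\mu_{ij},\bar\mu_{ij})}_{\mathcal V}.
$$

**Bias.** By (2) and convexity of the square, $\mathcal B\le\frac1K\sum_{u\in\mathcal N}W_2^2(\mu_{uj},\mu_{ij})$. Since $\xi_j$ is independent of $\mathcal F$,

$$
\mathbb E[\mathcal B\mid\mathcal F]\le\frac1K\sum_{u\in\mathcal N}D_u\le\max_{u\in\mathcal N}D_u.
$$

**Variance.** Given $\mathcal F$ and $\xi_j$, the laws $\{\mu_{uj}\}_{u\in\mathcal N}$ are $K$ fixed $\Lambda$-smooth distributions, each independently sampled $n_j$ times. Applying Prop. 1 and averaging over $\xi_j$ gives

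$$
\mathbb E[\mathcal V\mid\mathcal F]\le\frac{\Lambda^2}{2n_jK}+\frac{2\Lambda^2}{n_j^2}.
$$

The two bounds together prove (4). ∎

### A.3 Proof of Prop. 1: Risk of the empirical barycenter

**One distribution.** Fix $t\in(0,1)$ and let $Q$ be the quantile function of a $\Lambda$-smooth law. Represent its $n$ samples as $Q(U_1),\dots,Q(U_n)$, with independent uniform variables $U_1,\dots,U_n$ on $(0,1)$. Since $Q$ is nondecreasing, the empirical quantile at level $t$ is $Q(V)$, where $V$ is the $r$-th smallest uniform and $r=\lceil nt\rceil$.

The variable $V$ has the Beta$(r,n+1-r)$ law, with mean $m=r/(n+1)$ and variance $m(1-m)/(n+2)$. Since $r-(n+1)t=(r-nt)-t$ lies in $(-1,1)$, and since $(n+1)^2\ge4n$,

$$
|\mathbb EV-t|\le\frac1{n+1},\qquad\mathbb E(V-t)^2\le\frac1{4(n+2)}+\frac1{(n+1)^2}\le\frac1{2n}.
$$

By Def. 1, the error $\Delta=Q(V)-Q(t)$ satisfies

$$
|\Delta|\le\Lambda|V-t|,\qquad|\Delta-Q'(t)(V-t)|\le\frac\Lambda2(V-t)^2.
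$$

Taking expectations, we obtain

$$
\mathbb E\Delta^2\le\frac{\Lambda^2}{2n},\qquad|\mathbb E\Delta|\le\frac\Lambda{n+1}+\frac\Lambda{4n}\le\frac{5\Lambda}{4n}.\tag{5}
$$

**Averaging.** By (2), $Q_{\hat\nu}(t)-Q_{\bar\nu}(t)$ is the average of $k$ independent errors $\Delta_1,\dots,\Delta_k$, each satisfying (5). Therefore

$$
\mathbb E\big(Q_{\hat\nu}(t)-Q_{\bar\nu}(t)\big)^2=\frac1{k^2}\sum_{\ell=1}^k\operatorname{Var}(\Delta_\ell)+\Big(\frac1k\sum_{\ell=1}^k\mathbb E\Delta_\ell\Big)^2\le\frac{\Lambda^2}{2nk}+\frac{2\Lambda^2}{n^2}.
$$

Integrating over $t\in(0,1)$ completes the proof. ∎

## Appendix B. Proof of Lem. 1: Distant rows are rarely selected

Fix $u\ne i$, and write $Z_v=W_2^2(Y_{iv},Y_{uv})$ for $v\ne j$.

**Range of $Z_v$.** A $\Lambda$-smooth law is supported on an interval of length at most $\Lambda$. It is therefore within $W_2$-distance $\Lambda$ of the empirical distribution of its samples. By Assum. 1, any two true laws in the same column are within distance $LR$. The triangle inequality gives $0\le Z_v\le B$.

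**Mean of $Z_v$.** Condition on $\xi_v$. Choose a rank uniformly from $[n_v]$, independently of the samples, and let $X$ and $X'$ be the samples of that rank in entries $(i,v)$ and $(u,v)$. Each is a uniformly chosen member of its own sample, so $X\sim\mu_{iv}$ and $X'\sim\mu_{uv}$. Thus $(X,X')$ is a coupling, and by (2),

$$
W_2^2(\mu_{iv},\mu_{uv})\le\mathbb E[(X-X')^2\mid\xi_v]=\mathbb E[Z_v\mid\xi_v].
$$

Averaging over $\xi_v$ gives $D_u\le\mathbb EZ_v\le B$.

**Selection probability.** We may assume $\eta\le B$, since otherwise the claimed bound exceeds $1$. The $M$ variables

$$
T_v=A_{iv}A_{uv}\,(\eta-Z_v)/B,\qquad v\ne j,
$$

are independent, and $u\in\mathcal N$ implies $\sum_{v\neq j}T_v\ge0$.

For $h,z\in[0,1]$, convexity gives $e^h\le1+2h$ and $e^{-z}\le1-z/2$, so $e^{h-z}\le1+2h-z/2$. Using this with $h=\eta/B$ and $z=Z_v/B$,

$$
\mathbb Ee^{T_v}=1-p^2+p^2\,\mathbb Ee^{(\eta-Z_v)/B}\le1-\frac{p^2(D_u-4\eta)}{2B}\le\exp\left(-\frac{p^2(D_u-4\eta)}{2B}\right).
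$$

By Markov's inequality and independence, $\mathbb P(u\in\mathcal N)\le\prod_{v\ne j}\mathbb Ee^{T_v}$, which proves the lemma. ∎

## Appendix C. An example for Rem. 1

This example is not used in the proof of Thm. 1. It shows that the hypothesis $K\ge1$ in (1) cannot mean conditioning on an arbitrarily rare event.

Take $N=1$, $p=1/2$, and $n_v=1$ for $v\ne j$. Let the two row factors be independent and uniform on $\{0,1/2\}$, and let $f(x,\xi)=\mathrm{Unif}(x,x+1)$. Given the row factors, the difference of the two samples in a column $v\neq j$ has a continuous density. Its value $g$ at zero is $1$ if the factors agree and $1/2$ if they differ.

Fix $M$ and let $\eta\downarrow0$. Given the row factors and $c\ge1$ shared columns, the probability that $\rho_{iu}\le\eta$ is asymptotic to $g^c\omega_c(c\eta)^{c/2}$, where $\omega_c$ is the volume of the unit ball in $\mathbb R^c$. The case $c=1$ dominates. Hence the probability that the factors differ, given $K=1$, tends to $1/3$.

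We may therefore choose $\eta=\eta_M\in(0,1/M]$ so that this conditional probability is at least $1/4$ for every $M$. When the factors differ, the squared error tends to $1/4$ in probability as $n_j\to\infty$, whereas the rate in (1) tends to zero.
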